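# Optimal $L_p$ Compromise With a Continuous Common Signal of Limited Dimension for Resource Allocation of Large Multiagent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—In this article, we determine how well $N$ agents sharing one resource can compromise among $K$ network-wide objectives when each final decision depends only on the agent's own data and on a common signal, such as the consensus values of a distributed algorithm. The costs are twice differentiable, strongly convex, and conflicting. The signal is continuous in the data and ranges over a set of topological dimension at most $m\le K$. An allocation is scored by the $L_p$ distance of the network totals from the ideal point, with fixed weights and $1<p<\infty$. It is proved that the best worst-case approximation ratio tends to exactly $(K/m)^{1-1/p}$ as $N\to\infty$. An explicit price scheme guarantees this ratio for every $N$. The lower bound follows from a colored Tverberg argument and allows labeled agents with arbitrary local rules. Up to a factor $O(\log K)$, it already holds for $N\ge K^3$. It follows that the local $L_p$ index of Li and Ding, run with the fixed weights, is asymptotically optimal among one-dimensional schemes. With their learned weights, an example shows that the ratio is unbounded.

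**Index Terms**—Distributed algorithms, lower bounds, multiagent systems, multiobjective optimization, resource allocation.

## I. INTRODUCTION

Networks that share a resource are often judged by several totals at once, such as the operating cost, emissions, and wear of a group of generators. A single total can be minimized once the agents agree on one number, the price of the resource. For several totals, it is natural to ask how much the agents must agree on, and what is lost if they agree on less.

Li and Ding [1] proposed a distributed method for this multiobjective resource allocation problem. Each agent combines its $K$ objectives into a weighted $L_p$ distance from its ideal point. The weights are learned from $K$ auxiliary allocation problems, and the sum of the local indices is then minimized using one price. At steady state, every decision is therefore a function of local data and $K+1$ consensus values. Later works obtain predefined-time convergence [2] and add local constraints and event-triggered communication [3]. These advances concern how the allocation is reached. They do not bound its quality as a compromise among the network totals.

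The size of a coordinating signal is a classical subject in economics. Mount and Reiter [4], Chander [5], and Calsamiglia [6] studied the message spaces needed for exactly efficient allocation, and Nisan and Segal [7] also obtained bounds for approximation, notably in combinatorial auctions. The closest work to ours is that of Cummings *et al.* [8]. There, as in [6], a fully informed coordinator broadcasts a message and each agent responds using its own data. They show that rounded dual variables approximately coordinate separable convex programs. For matchings of $N$ agents to $k$ goods, they prove that ratio $\rho$ requires $\Omega(k/\rho^4)$ bits, while $O(k\log N)$ bits give near-optimality. We use the same information pattern with real-valued signals. To our knowledge, the optimal ratio at a given dimension has not been determined for multiobjective allocation.

This article determines it for large networks. For conflicting, twice differentiable, strongly convex costs, fixed weights, $1<p<\infty$, and continuous common signals, the results are as follows.

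1. For every $N$ and $m\le K$, a signal of dimension $m$ suffices for the ratio $(K/m)^{1-1/p}$ (Theorem 1).
2. No signal of dimension $m$ guarantees a smaller constant on networks of every size (Theorem 2). In particular, the exact compromise needs dimension $K$ on large networks.
3. The lower bound holds up to a factor $O(\log K)$ as soon as $N\ge K^3$ (Theorem 3).

The upper bound uses the support norms of sparse estimation [9], [10]. The lower bounds are the harder part, because a continuous signal can carry any finite amount of discrete information, including the names of the agents that should take the load.

Section II states the preliminaries and the problem. Section III proves the bounds. Section IV applies them to the method of [1], and Section V concludes.

*Notations:* We write $[n]=\{1,\dots,n\}$ and $\|\cdot\|_p$ for the $L_p$ norm. Throughout, $K\ge2$, $1\le m\le K$, $1<p<\infty$, and $1/q=1-1/p$.

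## II. PRELIMINARIES AND PROBLEM FORMULATION

### A. Topological Notions

The covering dimension of a subset $Z$ of a Euclidean space is denoted by $\dim Z$. For example, $\mathbb R^m$ and finite unions of $m$-dimensional polyhedra have dimension $m$. A nonempty space is $n$-connected if every continuous map into it from a sphere of dimension at most $n$ is null-homotopic. Every nonempty space is $(-1)$-connected. The chessboard complex $\Delta_{r,n}$ is the set of nonnegative $r\times n$ matrices whose entries sum to one and that have at most one nonzero entry in each row and each column.

### B. Preliminary Lemmas

*Lemma 1 [11]:* For nonempty subsets of Euclidean spaces, $\dim$ is monotone under inclusion, and $\dim(Z\times Z')\le\dim Z+\dim Z'$. A countable union of closed sets of dimension at most $n$ has dimension at most $n$.

*Lemma 2 [12], [13]:* If $n\ge2r-1$, then $\Delta_{r,n}$ is $(r-2)$-connected. The join of an $a$-connected and a $b$-connected simplicial complex is $(a+b+2)$-connected.

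*Lemma 3 (Dold; see [13, Th. 6.2.6]):* Let $r\ge2$. There is no continuous equivariant map from an $n$-connected $\mathbb Z_r$-space to a paracompact free $\mathbb Z_r$-space of dimension at most $n$.

### C. Problem Formulation

Agent $i\in[N]$ has a demand $d_i$, a decision $x_i\in\mathbb R$, and objectives $C_i=(C_i^1,\dots,C_i^K)$. An allocation $x$ is feasible if

$$\sum_{i=1}^N x_i=\sum_{i=1}^N d_i. \tag{1}$$

*Assumption 1:* Every $C_i^k:\mathbb R\to\mathbb R$ is twice differentiable and strongly convex.

*Assumption 2:* The objectives conflict, that is, no feasible allocation attains the unconstrained minima of all the $C_i^k$ simultaneously.

Both assumptions are in line with [1]. An *instance* $\mathcal I$ is a collection $(C_i,d_i)_{i\in[N]}$ satisfying them. Instances converge if the demands converge and the costs converge locally uniformly together with their first two derivatives.

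Fix publicly known weights $\omega_1,\dots,\omega_K>0$, and put

$$f_i^k=\omega_k^{1/p}\big(C_i^k-\min C_i^k\big),\qquad F^k(x)=\sum_{i=1}^N f_i^k(x_i).$$

Let $f_i$ and $F$ be the corresponding $K$-vectors. The weighted $L_p$ distance of the network totals from the ideal point is

$$J(x)=\|F(x)\|_p. \tag{2}$$

Its minimum $J^*$ subject to (1) is attained and is positive.

*Definition 1 (Scheme):* A scheme of dimension $m$ for $N$ agents consists of a subset $Z$ of a Euclidean space with $\dim Z\le m$, a continuous map $\sigma$ from instances to $Z$, and arbitrary functions $h_1,\dots,h_N$ such that

$$x_i=h_i\big(C_i,d_i,\sigma(\mathcal I)\big),\qquad i\in[N] \tag{3}$$

is feasible for every instance. Its *ratio* is $\rho=\sup_{\mathcal I}J(x)/J^*$.

*Remark 1:* A distributed algorithm defines a scheme of dimension $m$ if its limiting allocation is feasible and is determined by local data and $m$ consensus values that vary continuously with the instance. The graph, the running time, and the transient communication are unrestricted. The rules $h_i$ may be discontinuous and may depend on $i$ and $N$.

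*Remark 2:* Some regularity of $\sigma$ is necessary, since otherwise one real number could encode the whole allocation. Algorithms whose final decisions rely on further, agent-specific messages are outside Definition 1.

## III. OPTIMAL SCHEME AND LOWER BOUND ANALYSIS

We first construct the scheme. It gives all objectives a common weight and raises the weights of at most $m-1$ of them. Define

$$W=\Big\{u\in\mathbb R^K_{\ge0}:\ \sum_{k\in S}u_k^q\le1\text{ whenever }|S|=m\Big\},\qquad \Phi(y)=\max_{u\in W}u^Ty .$$

On $\mathbb R^K_{\ge0}$, $\Phi$ is the $(m,p)$-support norm [9], [10]. For nonzero $y\ge0$, let

$$\tau(y)=\min_{S\subseteq[K],\,|S|<m}\frac{\sum_{k\notin S}y_k}{m-|S|},\qquad w_k(y)=\left(\frac{\max\{y_k,\tau(y)\}}{\Phi(y)}\right)^{p-1}. \tag{4}$$

The next lemma restates the computation of this norm in [10] in the form that we need.

*Lemma 4:* For nonzero $y\ge0$,

$$\|y\|_p\le\Phi(y)\le(K/m)^{1/q}\|y\|_p. \tag{5}$$

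Moreover, $w(y)$ is continuous in $y$, belongs to $W$, and satisfies $w(y)^Ty=\Phi(y)$. Fewer than $m$ entries of $y$ exceed $\tau(y)$, and the $q$th powers of the $m$ largest entries of $w(y)$ sum to one.

*Proof:* The set $W$ contains the nonnegative part of the unit $L_q$ ball. Averaging its constraints gives $\|u\|_q^q\le K/m$ on $W$. These two facts yield (5), and the continuity of $w$ follows from (4).

For $t\ge0$ we have $\sum_k\min\{y_k,t\}=\min_{S\subseteq[K]}(|S|t+\sum_{k\notin S}y_k)$. Hence $\sum_k\min\{y_k,t\}\ge mt$ holds if and only if $t\le\tau$, and equality holds at $t=\tau$. Let $B=\{k:y_k>\tau\}$. If $|B|\ge m$, the inequality would hold for some $t>\tau$. Therefore

$$|B|<m,\qquad \sum_{k\notin B}y_k=(m-|B|)\tau. \tag{6}$$

Given $u\in W$, let $B'$ index the $m-|B|$ largest entries of $u$ outside $B$. Since $y_k\le\tau$ outside $B$, (6) and Hölder's inequality on $B\cup B'$ give

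$$u^Ty\le\sum_{k\in B}u_ky_k+\tau\sum_{k\in B'}u_k\le\Big(\sum_{k\in B}y_k^p+(m-|B|)\tau^p\Big)^{1/p}=:\nu .$$

For $u_k=(\max\{y_k,\tau\}/\nu)^{p-1}$, the $q$th powers of the $m$ largest entries sum to one, so $u\in W$. By (6), $u^Ty=\nu$. Thus $\Phi(y)=\nu$ and $u=w(y)$. ∎

Let $x^\circ$ minimize the convex and coercive function $\Phi(F(x))$ subject to (1). The proposed signal and local rules are

$$\sigma(\mathcal I)=(w^\circ,\lambda^\circ),\qquad w^\circ=w(F(x^\circ)),\qquad \lambda^\circ=-w^{\circ T}f_1'(x_1^\circ), \tag{7a}$$

$$h_i\big(C_i,d_i,(w,\lambda)\big)=\arg\min_{s\in\mathbb R}\{w^Tf_i(s)+\lambda s\}. \tag{7b}$$

*Theorem 1:* Under Assumptions 1 and 2, for every $N$, (7) defines a scheme of dimension $m$ with ratio at most $(K/m)^{1-1/p}$.

*Proof:* By Assumption 2, $F$ is nonzero on the feasible set. For a feasible $x$ and $t\in(0,1]$, put $x^t=x^\circ+t(x-x^\circ)$ and $w^t=w(F(x^t))$. Lemma 4 and the convexity of each $F^k$ give

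$$0\le\Phi(F(x^t))-\Phi(F(x^\circ))\le (w^t)^T[F(x^t)-F(x^\circ)]\le t\,(w^t)^T[F(x)-F(x^\circ)].$$

Dividing by $t$ and letting $t\to0$ shows that $x^\circ$ minimizes the strongly convex function $w^{\circ T}F$ subject to (1). Hence $w^{\circ T}f_i'(x_i^\circ)=-\lambda^\circ$ for all $i$, and (7b) returns $x_i^\circ$.

Every other feasible $x$ satisfies $\Phi(F(x))\ge w^{\circ T}F(x)>\Phi(F(x^\circ))$, so $x^\circ$ is unique. If $x^*$ attains $J^*$, then (5) yields

$$J(x^\circ)\le\Phi(F(x^\circ))\le\Phi(F(x^*))\le(K/m)^{1/q}J^*.$$

Next we check continuity. If convex functions converge locally uniformly to a function with a unique minimizer, their minimizers converge to it. This follows by comparing the value at that minimizer with the values on a small sphere around it. Applied to $C_i^k$, it shows that $f_i^k$ depends continuously on the instance. Applied to $\Phi(F(d+\zeta))$ on the subspace $\sum_i\zeta_i=0$, it shows the same for $x^\circ$. Thus $\sigma$ is continuous.

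Finally, by Lemma 4, there are a set $S$ of size $m-1$ and a number $c\ge0$ such that

$$w_k^\circ=c\quad(k\notin S),\qquad c^q+\sum_{k\in S}(w_k^\circ)^q=1 .$$

For fixed $S$, the pairs $(w,\lambda)$ with $w\ge0$ of this form constitute a closed set, which the coordinates $((w_k)_{k\in S},\lambda)$ embed in $\mathbb R^m$. Let $Z$ be the union of these finitely many sets. By Lemma 1, $\dim Z\le m$. ∎

The set $Z$ generally has several sheets, and computing (7a) may involve all $K$ totals. When $m$ divides $K$, the same ratio is available from an ordinary consensus optimization problem in $m$ variables.

*Corollary 1:* Under Assumptions 1 and 2, there is a scheme with $Z\subseteq\mathbb R^m$ and ratio at most $\lceil K/m\rceil^{1-1/p}$. Its signal is the unique maximizer, over a fixed convex set, of a sum of concave functions $D_i$, each known to agent $i$.

*Proof:* Partition $[K]$ into $m$ nonempty groups of size at most $\lceil K/m\rceil$. Summing within groups gives $m$-vectors $\tilde f_i$ and $\tilde F$ with

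$$\|F\|_p\le\|\tilde F\|_p\le\lceil K/m\rceil^{1/q}\|F\|_p .$$

The proof of Theorem 1 applies to $\tilde f_i$ with $m$ in place of $K$. It gives a scheme whose output $\tilde x$ minimizes $\|\tilde F\|_p$, which proves the bound on the ratio.

In this scheme $\|w\|_q=1$. We may therefore use the signal $\mu=(w_1,\dots,w_{m-1},\lambda)$, where $w_j\ge0$ and $\sum_{j<m}w_j^q\le1$, and recover $w_m=(1-\sum_{j<m}w_j^q)^{1/q}$. Put

$$D_i(\mu)=\min_{s}\{w^T\tilde f_i(s)+\lambda(s-d_i)\}.$$

This function is concave, since $w_m$ is concave in $\mu$ and $\tilde f_i\ge0$. Furthermore,

$$\sum_iD_i(\mu)\le w^T\tilde F(\tilde x)\le\|\tilde F(\tilde x)\|_p,$$

with equality at the signal. Equality on the right determines $w$, and equality on the left then determines $\lambda$. ∎

We now turn to the lower bounds. The idea is to create $K$ pools of agents, each burdening its own objective, and to find an instance in which only $m$ pools carry a significant load.

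We need a colored Tverberg theorem for targets of dimension $m$. Its proof is that of Živaljević and Vrećica [14], with one added vertex and a dimension count on the target. An uncolored version for such targets appears in [15, Th. 5.2], where it is traced to work of Volovikov.

*Lemma 5:* Let $r$ be prime. Let $V_1,\dots,V_{m+2}$ be disjoint sets with $|V_j|=n\ge2r-1$ for $j\le m+1$ and $V_{m+2}=\{v_*\}$. Let $X$ be the set of probability vectors on $\bigcup_jV_j$ whose support contains at most one element of each $V_j$. If $\psi:X\to Z$ is continuous and $\dim Z\le m$, then some $r$ points of $X$ with pairwise disjoint supports have the same image.

*Proof:* Consider the nonnegative matrices with $r$ rows, columns indexed by $\bigcup_jV_j$, and entries summing to one. Let $\mathcal X$ consist of those with at most one nonzero entry in each column, and at most one in each row within each block $V_j$. Then $\mathcal X$ is the join of $m+1$ copies of $\Delta_{r,n}$ and one copy of $\Delta_{r,1}$. By Lemma 2, it is $(r(m+1)-1)$-connected.

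Write row $l$ as $t_l\xi_l$ with $t_l\ge0$ and $\xi_l\in X$. The map $\Psi=(t_l,\,t_l\psi(\xi_l))_{l\in[r]}$ is continuous, because $Z_0=\psi(X)$ is compact. It commutes with cyclic shifts of $[r]$ and takes values in

$$Y=\Big\{(t_l,t_lz_l)_{l\in[r]}:\ t\ge0,\ \sum_lt_l=1,\ z_l\in Z_0\Big\}.$$

For a nonempty $S\subseteq[r]$ and an integer $b\ge1$, the part of $Y$ where $t_l\ge1/b$ on $S$ and $t_l=0$ elsewhere is compact and embeds in $\mathbb R^{|S|-1}\times Z_0^{|S|}$. These parts cover $Y$, so $\dim Y\le r(m+1)-1$ by Lemma 1.

Since $r$ is prime, the shifts act freely outside their common fixed points. By Lemma 3, the image of $\Psi$ contains a fixed point. There, $t_l=1/r$ for all $l$ and $\psi(\xi_1)=\dots=\psi(\xi_r)$. The column condition makes the supports disjoint. ∎

Next, we describe the hard instances. Partition the agents into pools $P_1,\dots,P_K$, each of size at least $\lfloor N/K\rfloor\ge1$. Fix $\delta\in(0,1)$, and set $d_i=1/N$, $\eta=\delta/N$, and $\phi(s)=\sqrt{s^2+\eta^2}-\eta$. Then $\phi$ is smooth and convex, and

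$$\max\{0,|s|-\eta\}\le\phi(s)\le|s|. \tag{8}$$

Each agent has a slope $a_i\in[1,1/\delta]$, and every pool is required to contain an agent of slope one. For $i\in P_k$, let $C_i^l=\omega_l^{-1/p}f_i^l$, where

$$f_i^k(s)=a_i\phi(s)+\eta s^2,\qquad f_i^l(s)=\eta s^2\quad(l\ne k). \tag{9}$$

These instances satisfy Assumptions 1 and 2 and depend continuously on the slopes.

Assigning $1/K$ to one agent of slope one in each pool shows that $J^*\le(1+\delta)K^{-1/q}$. Fix a scheme of dimension $m$ with finite ratio $\rho$. On all the instances (9), its output satisfies

$$J(x)\le R:=\rho(1+\delta)K^{-1/q}. \tag{10}$$

A *state* of pool $k$ is a nonempty set $S\subseteq P_k$. The pool is *in state* $S$ if $a_i=1$ on $S$ and $a_i=1/\delta$ on $P_k\setminus S$. For $z\in Z$, let $x_i(z)$ be the response of agent $i$ to $z$ when its slope is one, and define

$$g_z(S)=\sum_{i\in S}\phi(x_i(z)).$$

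By (3), $x_i(z)$ does not depend on the other agents' slopes. Thus $g_z$ is a nonnegative additive set function determined by $z$.

*Lemma 6:* Let $\pi$ be a distribution with rational probabilities on tuples $\mathbf S=(S_1,\dots,S_K)$ of states. For each $z\in Z$, let $\mathcal E_z$ be a set of tuples with $\pi(\mathcal E_z)\le1/(8(m+1))$. Then there exist $z\in Z$, tuples $\mathbf S^1,\dots,\mathbf S^{m+1}\notin\mathcal E_z$, and disjoint, possibly empty, intervals $A_1,\dots,A_{m+1}\subseteq[K]$ with the following property. With $A=\bigcup_jA_j$ and $\gamma_k=g_z(S_k^j)$ for $k\in A_j$,

$$\sum_{k\in A}\gamma_k^p\le R^p, \tag{11a}$$

$$1-\delta\le(m^{1/q}+\delta K)R+\sum_{k\in A}\gamma_k. \tag{11b}$$

*Proof:* Let $n$ be a positive multiple of four and of all denominators in $\pi$. By Bertrand's postulate, there is a prime $r$ with $n/4+1\le r\le n/2$. Take $V_j$ and $X$ as in Lemma 5. Label each vertex $v$ by a tuple $\mathbf S(v)$, so that the labels in each of $V_1,\dots,V_{m+1}$ have empirical distribution $\pi$. The label of $v_*$ is arbitrary.

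We associate an instance with each $\xi\in X$ by cutting an interval, as in necklace splitting [13, Sec. 6.6]. Let $t_j$ be the mass of $\xi$ on $V_j$, and let $v_j\in V_j$ carry it, with $v_j$ arbitrary if $t_j=0$. Divide $[0,K]$ into consecutive closed segments $L_1,\dots,L_{m+2}$ of lengths $Kt_1,\dots,Kt_{m+2}$. For $i\in P_k$, put

$$\alpha_i=\sum_{j:\ i\in S_k(v_j)}\operatorname{length}\big(L_j\cap[k-1,k]\big),\qquad \bar\alpha_i=\frac{\alpha_i}{\max_{l\in P_k}\alpha_l},\qquad a_i=\bar\alpha_i+\frac{1-\bar\alpha_i}{\delta}.$$

The maximum is at least $1/(m+2)$, and indices $j$ with $t_j=0$ contribute nothing. Hence the slopes are well defined, admissible in (9), and continuous on $X$. If $[k-1,k]\subseteq L_j$, then pool $k$ is in state $S_k(v_j)$.

Compose this map with $\sigma$. Lemma 5 gives $r$ points with disjoint supports and a common signal $z$. At most $n/8$ vertices of $V_1\cup\dots\cup V_{m+1}$ have labels in $\mathcal E_z$. Since $r>n/8+1$, one of the $r$ supports avoids these vertices and $v_*$. Fix that point, and let $x$ be the output of the scheme on its instance.

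For $j\le m+1$, let $A_j=\{k:[k-1,k]\subseteq L_j\}$. If $t_j>0$, put $\mathbf S^j=\mathbf S(v_j)$. Otherwise $A_j$ is empty, and we take any $\mathbf S^j\notin\mathcal E_z$. As $t_{m+2}=0$, the segments $L_1,\dots,L_{m+1}$ cover $[0,K]$ and have $m$ dividing points. Therefore at most $m$ pools lie outside $A$.

By (9), $F^k(x)\ge\sum_{i\in P_k}a_i\phi(x_i)$ for every $k$. For $k\in A$, this gives $\gamma_k\le F^k(x)$, which with (10) proves (11a). It also gives

$$\sum_{i\in P_k}\phi(x_i)\le\gamma_k+\delta F^k(x)\le\gamma_k+\delta R,\qquad k\in A.$$

For the remaining pools, Hölder's inequality yields

$$\sum_{k\notin A}\sum_{i\in P_k}\phi(x_i)\le\sum_{k\notin A}F^k(x)\le m^{1/q}R .$$

Finally, (1) and (8) imply $\sum_i\phi(x_i)\ge1-N\eta=1-\delta$. Combining the last three inequalities proves (11b). ∎

It remains to choose $\pi$. We use states of many different sizes, so that a fixed response almost always either overloads a pool or leaves it nearly idle. A similar use of scales occurs in lower bounds for radio broadcast [16].

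*Theorem 2:* Under Assumptions 1 and 2, let $\varepsilon\in(0,1)$ and $N\ge(4K/\varepsilon)^{16K(m+1)}$. Every scheme of dimension $m$ has ratio

$$\rho\ge(1-\varepsilon)(K/m)^{1-1/p}.$$

Consequently, the infimum of the ratios of such schemes tends to $(K/m)^{1-1/p}$ as $N\to\infty$.

*Proof:* We may assume $\rho<\infty$. Put $\delta=\varepsilon/(2K+2)$, $M=\lceil1+1/\delta\rceil$, and $T=16K(m+1)$. Since $M\le4K/\varepsilon$, every pool has at least $M^{T-1}$ agents. Identify that many of them with the leaves of a complete $M$-ary tree with levels $0,\dots,T-1$, and identify each node with the set of leaves below it. Under $\pi$, each pool independently draws a uniform leaf, and then takes as its state a uniform node on the path from the root to that leaf.

Fix $z$ and $k$. Call a node $S$ *light* if $g_z(S)\le R$, and *active* if $\delta R<g_z(S)\le R$. A path containing no light node contains no active node. Otherwise, condition on its first light node $Q$. Among the $M^j$ nodes lying $j$ levels below $Q$, at most $1/\delta$ are active, since their values sum to $g_z(Q)\le R$. The expected number of active nodes on the path is thus at most

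$$1+\sum_{j\ge1}\frac1{\delta M^j}=1+\frac1{\delta(M-1)}\le2 .$$

Hence $S_k$ is active with probability at most $2/T$.

Let $\mathcal E_z$ consist of the tuples with at least one active state. Then $\pi(\mathcal E_z)\le2K/T=1/(8(m+1))$, so Lemma 6 applies. By (11a), each $\gamma_k\le R$. The corresponding states are not active, so $\gamma_k\le\delta R$. Now (11b) gives $1-\delta\le(1+2\delta K)m^{1/q}R$. By (10),

$$\rho\ge\frac{1-\delta}{(1+\delta)(1+2\delta K)}\Big(\frac Km\Big)^{1/q}\ge\big(1-(2K+2)\delta\big)\Big(\frac Km\Big)^{1/q}.$$

This is the claimed bound, and the limit follows from Theorem 1. ∎

The networks in Theorem 2 are very large. A different distribution shows that most of the loss occurs at polynomial size.

*Theorem 3:* Under Assumptions 1 and 2, let $N\ge K^3$. Every scheme of dimension $m$ has ratio

$$\rho\ge\frac1{20}\left(\frac{K}{(m+1)\ln\big(8e(m+1)K^2\big)}\right)^{1-1/p}.$$

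*Proof:* Assume $\rho<\infty$, and put

$$\delta=\frac1{20K},\qquad \ell=\ln\big(8e(m+1)K^2\big),\qquad \Lambda=(m+1)\ell,\qquad \theta=R\Lambda^{-1/p}.$$

Let $T=\lfloor\log_2K\rfloor$. In each pool, use a complete $4$-ary tree with levels $0,\dots,T$, which has at most $K^2$ leaves. The pools draw their states independently, and each node of level $t$ has probability $\beta2^{-t}$, where $\beta=1/(2^{T+1}-1)\le1/K$.

Fix $z$. Write $G(S)=g_z(S)/\theta$, and now call $S$ *light* if $G(S)\le1$. Define $U(S)=G(S)/8$ for light nodes and $U(S)=-1$ for the others. In both cases,

$$G(S)\le8U(S)+9G(S)^p. \tag{12}$$

Consider one pool, and let $H$ be the probability that its state is not light. Every light node lies in a unique inclusion-maximal light node $Q$. The nodes $j$ levels below $Q$ each have probability $2^{-j}\Pr(Q)$, and their $G$-values sum to at most one. Moreover, $Q$ is either the root or a child of a nonlight node, and the four children of a node together have twice its probability. Therefore

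$$\mathbb E\big[G\,\mathbf 1_{G\le1}\big]\le2\sum_Q\Pr(Q)\le2\beta+4H .$$

Using $e^s\le1+8s/7$ on $[0,1/8]$ and $4/7<1-1/e$, we obtain

$$\mathbb E\,e^{U}\le1+\frac{2\beta+4H}{7}-\Big(1-\frac1e\Big)H\le1+\frac1K .$$

By independence and Markov's inequality, the sum of $U(S_k)$ over a fixed interval of pools exceeds $\ell$ with probability at most $e^{1-\ell}$. Let $\mathcal E_z$ consist of the tuples for which this happens on some interval. There are at most $K^2$ nonempty intervals, so $\pi(\mathcal E_z)\le K^2e^{1-\ell}=1/(8(m+1))$.

Apply Lemma 6. Summing (12) over its $m+1$ intervals and using (11a) gives

$$\sum_{k\in A}\gamma_k\le\theta\big(8(m+1)\ell+9R^p/\theta^p\big)=17R\Lambda^{1/q}.$$

Since $m^{1/q}+\delta K\le2\Lambda^{1/q}$, (11b) yields $1-\delta\le19R\Lambda^{1/q}$. The claim follows from (10) and $(1-\delta)/(1+\delta)\ge39/41>19/20$. ∎

*Remark 3:* Theorems 2 and 3 use feasibility, continuity, and the ratio guarantee only on the family (9). The curvature ratio of those costs grows with $N$, as Assumption 1 permits. No lower bound is claimed for quadratic costs or for a fixed condition number.

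## IV. EXAMPLES

In this section, we compare the bounds analytically with the method of [1]. That method minimizes $\sum_iu_i(x_i)$ subject to (1), where

$$u_i(s)=\Big[\sum_{k=1}^K\omega_i^k\big(C_i^k(s)-\min C_i^k\big)^p\Big]^{1/p}. \tag{13}$$

### A. Local Indices With Fixed Weights

Let $\omega_i^k=\omega_k$ for all $i$. Then $u_i=\|f_i\|_p$ is strictly convex and grows at least quadratically. It is also differentiable, since $f_i'$ vanishes wherever $f_i$ does. The minimizer $x$ is recovered from the common price $\lambda=-u_i'(x_i)$. This price is continuous in the instance, by the convergence of minimizers and of derivatives of convex functions [17, Th. 25.7]. We thus have a scheme of dimension one, and

$$J(x)\le\sum_iu_i(x_i)\le\sum_iu_i(x_i^*)\le\|F(x^*)\|_1\le K^{1-1/p}J^*.$$

By Theorem 2, no scheme of dimension one, whatever its local index, guarantees a smaller constant for all $N$.

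### B. Local Indices With Learned Weights

In [1], the weights are

$$\omega_i^k=\frac{|C_i^k(\bar x_i^k)|}{\sum_j|C_i^j(\bar x_i^j)|},$$

where $\bar x^k$ minimizes $\sum_iC_i^k$ subject to (1). Each $\bar x_i^k$ is determined by local data and a common marginal cost, so $K+1$ consensus values are used in all.

Take $N=K+1$, total demand one, $b\in(0,1)$, and $\kappa=b^p/K$. Let $C_i^k(s)=c_i^ks^2$. For $i\le K$, set $c_i^i=\kappa$ and $c_i^k=1$ for $k\ne i$. Set $c_{K+1}^k=b$ for all $k$.

The sum $\Gamma=\sum_i1/c_i^k$ is the same for every $k$, and $C_i^k(\bar x_i^k)=1/(c_i^k\Gamma^2)$. Hence $\omega_i^k$ is proportional to $1/c_i^k$, so each agent discounts the objectives in which it is expensive. Substitution in (13) gives $u_{K+1}(s)=bs^2$ and $u_i(s)=cs^2$ for $i\le K$, where

$$c^p=\frac{\kappa^p+(K-1)\kappa}{1+(K-1)\kappa}\le K\kappa=b^p .$$

The resulting allocation has $x_i=b/(Kb+c)\ge1/(K+1)$ for $i\le K$. Every total $\sum_iC_i^k(x_i)$ is therefore at least $(K-1)/(K+1)^2$. Assigning the whole demand to agent $K+1$ makes every total equal to $b$.

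As $b\to0$, all $K$ totals can thus be improved simultaneously by an unbounded factor, and the ratio is infinite for every choice of weights in (2). This does not contradict [1], where Pareto optimality refers to sums with agent-dependent coefficients. In comparison, Corollary 1 minimizes (2) exactly with $K$ consensus values, given the weights $\omega_k$.

### C. Three Objectives

The microgrid study in [1] has $K=3$ and $p=2$. For these values, the optimal ratios over all instances in the large-network limit are as follows.

| Dimension $m$ | 1 | 2 | 3 |
|---|---|---|---|
| Optimal ratio | $\sqrt3$ | $\sqrt{3/2}$ | $1$ |

For $m=2$, the scheme (7) weights the three totals $F^k$ equally unless one of them exceeds the sum of the other two. In that case, its weight is larger by the factor $F^k/\sum_{l\ne k}F^l$.

## V. CONCLUSION

This article has studied multiobjective resource allocation with conflicting, strongly convex costs, coordinated by a continuous common signal of dimension $m\le K$. For the $L_p$ compromise of the network totals with fixed weights and $1<p<\infty$, the optimal worst-case ratio has been shown to tend to $(K/m)^{1-1/p}$ as the network grows. The lower bound holds within a logarithmic factor from $K^3$ agents onward. It remains open whether that factor can be removed at polynomial network size, and whether signals in $\mathbb R^m$ itself attain the optimal ratio when $m$ does not divide $K$.

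## REFERENCES

[1] Z. Li and Z. Ding, "Distributed multiobjective optimization for network resource allocation of multiagent systems," *IEEE Trans. Cybern.*, vol. 51, no. 12, pp. 5800–5810, 2021.

[2] K. Zhang *et al.*, "Predefined-time distributed multiobjective optimization for network resource allocation," *Sci. China Inf. Sci.*, vol. 66, 2023.

[3] T. Gong, Z. Li, Y. Xu, and Z. Ding, "Prescribed-time convergent distributed multiobjective optimization with dynamic event-triggered communication," arXiv:2408.09602, 2024.

[4] K. Mount and S. Reiter, "The informational size of message spaces," *J. Econ. Theory*, vol. 8, pp. 161–192, 1974.

[5] P. Chander, "On the informational size of message spaces for efficient resource allocation processes," *Econometrica*, vol. 51, no. 4, pp. 919–938, 1983.

[6] X. Calsamiglia, "Informational requirements of parametric resource allocation processes," in *Information, Incentives, and Economic Mechanisms*. Minneapolis, MN, USA: Univ. Minnesota Press, 1987.

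[7] N. Nisan and I. Segal, "The communication requirements of efficient allocations and supporting prices," *J. Econ. Theory*, vol. 129, pp. 192–224, 2006.

[8] R. Cummings, K. Ligett, J. Radhakrishnan, A. Roth, and Z. S. Wu, "Coordination complexity: Small information coordinating large populations," in *Proc. ITCS*, 2016, arXiv:1508.03735.

[9] A. Argyriou, R. Foygel, and N. Srebro, "Sparse prediction with the $k$-support norm," in *Proc. NIPS*, 2012.

[10] A. M. McDonald, M. Pontil, and D. Stamos, "Fitting spectral decay with the $k$-support norm," in *Proc. AISTATS*, 2016, arXiv:1601.00449.

[11] W. Hurewicz and H. Wallman, *Dimension Theory*. Princeton, NJ, USA: Princeton Univ. Press, 1941.

[12] A. Björner, L. Lovász, S. T. Vrećica, and R. T. Živaljević, "Chessboard complexes and matching complexes," *J. London Math. Soc.*, vol. 49, pp. 25–39, 1994.

[13] J. Matoušek, *Using the Borsuk–Ulam Theorem*. Berlin, Germany: Springer, 2003.

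[14] R. T. Živaljević and S. T. Vrećica, "The colored Tverberg's problem and complexes of injective functions," *J. Combin. Theory Ser. A*, vol. 61, pp. 309–318, 1992.

[15] R. N. Karasev, "A topological central point theorem," *Topology Appl.*, vol. 159, 2012, arXiv:1011.1802.

[16] N. Alon, A. Bar-Noy, N. Linial, and D. Peleg, "A lower bound for radio broadcast," *J. Comput. Syst. Sci.*, vol. 43, pp. 290–298, 1991.

[17] R. T. Rockafellar, *Convex Analysis*. Princeton, NJ, USA: Princeton Univ. Press, 1970.
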